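\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Limit points of local eigenvalue statistics]{On the limit points of the local eigenvalue statistics of real Gaussian band matrices: a Berry--Robnik decomposition}
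\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real symmetric Gaussian band matrices on a box of side $L$ in $\Z^d$, with any band width $W=o(L)$ and at any energy. We prove a structure theorem for all limit points of their local eigenvalue statistics, without assuming localization or delocalization. In the limit, the overlap of two eigenvectors obeys a zero-one law and defines an equivalence relation on the eigenvalues. The eigenvalues that are alone in their class form a mixed Poisson process. Every other class has positive density, and its pair correlation vanishes at the origin. Conditionally on their ergodic components, all these processes are independent. It follows that the pair correlation of a limit point is smallest at the origin, where it is given by the Berry--Robnik formula, and that a limit point without level repulsion is a mixed Poisson process. We do not determine the number of classes or their densities, which may be random. The results hold more generally for block diagonal GOE matrices with blocks of size $o(N)$, where $N$ is the size of the matrix, plus any independent real symmetric matrix.
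\end{abstract}

\maketitle
\tableofcontents

\section{Gaussian band matrices: The problem and the main results}\label{sec:intro}

Let $\Lambda=\{1,\dots,L\}^d$ and $N=L^d$. A \emph{Gaussian random band matrix} (RBM) of width $W\in\N$ is a real symmetric matrix $H=(H_{xy})_{x,y\in\Lambda}$ whose entries are Gaussian, are independent up to symmetry, and satisfy
\begin{equation}\label{eq:rbm}
\Var H_{xy}\ \ge\ \kappa W^{-d}\qquad\text{whenever } |x-y|_\infty<W .
\end{equation}
The dimension $d$ and the constant $\kappa>0$ are fixed, $L\to\infty$, and $W=o(L)$. The means are arbitrary, and the remaining variances are arbitrary and may vanish. The definition includes the Gaussian model of Hislop and Krishna \cite{hk}, in which $d=1$ and $W\asymp L^\alpha$, for every $0\le\alpha<1$. It also includes periodic band matrices and, for $W=1$, the Anderson model with a Gaussian potential.

Let $E_1\le\dots\le E_N$ be the eigenvalues of $H$, with real orthonormal eigenvectors $\psi_j$. The local eigenvalue statistics (LES) at an energy $E$, which may depend on $N$, is the point process
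\begin{equation}\label{eq:les}
\xi_N:=\sum_{j=1}^N\delta_{t_j},\qquad t_j:=N(E_j-E).
\end{equation}
We ask which point processes can occur as limit points of $\xi_N$, in distribution for the vague topology.

\subsection{Limit points and pair correlation}

The Wegner and Minami estimates of Peled, Schenker, Shamis and Sodin \cite[Theorems 2 and 3]{psss} hold for every model in this paper. They state that, for all bounded intervals $I$ and all $k\ge1$,
\begin{equation}\label{eq:minami}
\E\big\{\xi_N(I)(\xi_N(I)-1)\cdots(\xi_N(I)-k+1)\big\}\le (C|I|)^k ,
\end{equation}
with $C$ independent of $N$, $W$ and $E$. Hence the spectrum of $H$ is almost surely simple, and all exponential moments of $\xi_N(I)$ are bounded in $N$. Limit points exist and are simple point processes. We identify a simple point measure with its support.

The pair correlation measure of a stationary simple point process $\eta$ is
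\[
R_\eta(J):=\E\,\#\{(t,t')\in\eta^2:\ t\in[0,1],\ t'\ne t,\ t'-t\in J\}.
\]
We denote by $R^0_\eta$ and $R^\infty_\eta$ the limits of $R_\eta((-s,s))/(2s)$ as $s\to0$ and as $s\to\infty$. We say that $\eta$ has \emph{complete level repulsion} if $R_\eta^0=0$. A \emph{mixed Poisson process} is a homogeneous Poisson process whose intensity may be random. For such a process $R^0_\eta=R^\infty_\eta$.

\subsection{Conjectures and known results for the LES}

The LES is expected to be Poisson where the eigenvectors are localized, and to be that of the Gaussian orthogonal ensemble (GOE) where they are extended. For $d=1$ the transition occurs at $W^2\asymp L$ \cite{cmi,fm}. At a transition, one expects processes of a third kind \cite{ssss}.

On the localized side, the method of Minami \cite{minami} was applied to RBM of fixed width in \cite{bh}. Hislop and Krishna \cite{hk} treated growing widths by studying limit points. They use a localization bound to show that the limit points of $\xi_N(I)$ are infinitely divisible, and then compute the characteristic exponent. With the bounds of \cite{schenker,psss}, this gives Poisson limit points for $\alpha<1/7$. Drogin \cite{drogin} has since proved localization on the scale $W^2$ for block tridiagonal models. Using his theorem, Fan and Zou \cite{fz} proved Poisson statistics in the bulk for Gaussian block band matrices with $W^2\log L=o(L)$, and identified the intensity. On the extended side, Wigner--Dyson statistics are known for $d=1$ and $W\ge L^{1/2+\varepsilon}$ \cite{yy,er}, and for complex block models with $d\ge2$ and $W\ge L^{\varepsilon}$ \cite{dyyy2,dyyy3}. The one-dimensional crossover is studied in \cite{gr}. Each of these works treats one regime, by means of estimates particular to it.

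There is also a heuristic picture that makes no reference to a regime. Levels should repel when their eigenvectors occupy the same region, and be independent otherwise. The spectrum should therefore be a superposition of independent sequences: one Poisson sequence, and several sequences with level repulsion. Berry and Robnik \cite{br} proposed this for quantum systems with a mixed phase space. Superpositions of independent sequences go back to Rosenzweig and Porter \cite{rp}. For a disordered system there is no phase space or symmetry from which to read off the sequences. It is not clear in advance that overlap is a transitive relation, or that disjoint eigenvectors have independent eigenvalues. We prove that the picture is correct for every limit point. We know of no earlier proof of such a decomposition, even for $W=1$.

\subsection{The main results}

We begin with the statement for the eigenvalues of RBM.

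\begin{theorem}\label{thm:rbm}
Let $H$ be a real Gaussian RBM satisfying \eqref{eq:rbm} with $W=o(L)$, and let $E$ be any sequence of energies. Every limit point $\xi$ of $\xi_N$ can be realized as a sum
\[
\xi=\xi^0+\xi^1+\xi^2+\cdots
\]
of stationary, possibly empty, point processes with the following properties. Each $\xi^a$ with $a\ge1$ has complete level repulsion. There are random ergodic laws $\mu_0,\mu_1,\dots$ such that, conditionally on these, the $\xi^a$ are independent with laws $\mu_a$. The law $\mu_0$ is that of a homogeneous Poisson process. If $\rho_0\ge0$ denotes its intensity, then for real $f\in C_c(\R)$,
\begin{equation}\label{eq:char}
\E\, e^{i\xi(f)}=\E\Big\{\exp\Big(\rho_0\int(e^{if(t)}-1)\,dt\Big)\prod_{a\ge1}\int e^{i\eta(f)}\mu_a(d\eta)\Big\}.
\end{equation}
\end{theorem}

The first factor in \eqref{eq:char} has the form found in \cite{hk}. The product is all that has to be added when localization is not assumed.

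The components are determined by the eigenvectors. We state this for a larger class of real symmetric $N\times N$ matrices, the deformed block-Gaussian matrices of \cite{psss}. A GOE matrix of size $n$ has density proportional to $\exp(-n\Tr V^2/4)$.

\medskip\noindent
\textbf{[G1] Gaussian component.} The index set is partitioned into deterministic blocks $b$ of sizes $n_b\ge1$, and $H=A+\lambda\bigoplus_bV_b$. Here $\lambda>0$ is fixed, the $V_b$ are independent GOE matrices, and $A$ is a real symmetric random matrix independent of them.

\medskip\noindent
\textbf{[G2] No macroscopic block.} $\max_b n_b=o(N)$.

\medskip
An RBM satisfies both hypotheses. For large $L$, partition $\Lambda$ into boxes with sides between $W/2$ and $W$, and take $\lambda^2=2^{-d-1}\kappa$. By \eqref{eq:rbm}, the variances of the entries of $\lambda\bigoplus_bV_b$ do not exceed those of $H$, so this matrix can be split off. No Gaussian assumption is made on $A$. The estimate \eqref{eq:minami} is proved in \cite{psss} under [G1] for deterministic $A$, with $C$ depending only on $\lambda$, and extends to random $A$ by conditioning.

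Let $P_b$ be the coordinate projection onto the block $b$. The \emph{profile} of $\psi_j$ is the probability vector $\pi_j(b):=\|P_b\psi_j\|^2$. For probability vectors $\pi,\pi'$ and $M\in\N$, we define the overlaps
\[
q(\pi,\pi';M):=\sum_b\min\{\pi(b),M\pi'(b)\},\qquad q_{jk}:=\big(q(\pi_j,\pi_k;M)\big)_{M\in\N}.
\]
The \emph{decorated LES} is the point process $\hxi_N:=\sum_{j,k}\delta_{(t_j,t_k,q_{jk})}$ on $\R^2\times[0,1]^\N$. It is tight by \eqref{eq:minami}. A limit point $\hxi$ consists of a limit point $\xi$ of $\xi_N$ together with numbers $q(t,t';M)$, for $t,t'\in\xi$, that increase with $M$. We put
\[
q(t,t';\infty):=\lim_{M\to\infty}q(t,t';M).
\]
The value $0$ means that the two profiles are asymptotically singular. The value $1$ means that every set of blocks which is negligible for the second profile is also negligible for the first.

\begin{theorem}\label{thm:main}
Assume {\rm[G1]} and {\rm[G2]}, and let $\hxi$ be a limit point of $\hxi_N$.
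\begin{enumerate}
\item \emph{Zero-one law.} Almost surely, $q(t,t';\infty)\in\{0,1\}$ for all $t,t'\in\xi$. The relation $t\sim t'$ defined by $q(t,t';\infty)=1$ is an equivalence relation.
\item \emph{Classes.} Almost surely, every class $K$ is either a single point or has a positive density $\lim_{T\to\infty}K([-T,T])/(2T)$.
\item \emph{Repulsion.} As $s\to0$,
\[
\E\,\#\{(t,t')\in\xi^2:\ t\in[0,1],\ t'\sim t,\ 0<|t-t'|<s\}=o(s).
\]
\item \emph{Independence.} Let $\xi^0$ be the union of the one-point classes. Let $\xi^1,\xi^2,\dots$ be the other classes in order of decreasing density, with ties broken uniformly at random, and with $\xi^a$ empty if there are fewer than $a$ of them. Each $\xi^a$ is stationary; let $\mu_a$ be its ergodic component. Conditionally on $(\mu_a)_{a\ge0}$, the $\xi^a$ are independent with laws $\mu_a$. Almost surely, $\mu_0$ is the law of a homogeneous Poisson process.
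\end{enumerate}
\end{theorem}

Theorem \ref{thm:rbm} follows by passing to a subsequence along which $\hxi_N$ converges. Let $\rho_a$ be the density of $\xi^a$, and let $\rho:=\sum_{a\ge0}\rho_a$. The first corollary shows that one number, computed from the eigenvalues alone, measures how often eigenvectors overlap.

\begin{corollary}\label{cor:pair}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}\label{eq:BR}
R^0_\xi=\E\Big\{\rho^2-\sum_{a\ge1}\rho_a^2\Big\},\qquad R^\infty_\xi=\E\{\rho^2\},\qquad R_\xi(ds)=R^0_\xi\,ds+\sum_{a\ge1}R_{\xi^a}(ds).
\end{equation}
In particular:
\begin{enumerate}
\item $R_\xi(ds)\ge R^0_\xi\,ds$, so the pair correlation is smallest at the origin.
\item $\xi$ has complete level repulsion if and only if, almost surely, all its points are equivalent.
\item $R^0_\xi=R^\infty_\xi$ if and only if $\xi$ is a mixed Poisson process, and this holds if and only if, almost surely, no two distinct points are equivalent.
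\end{enumerate}
\end{corollary}

The ratio of the localization length to the size of the system is used in \cite{hk} as a heuristic parameter. The second corollary shows that its vanishing excludes all components other than the Poisson one. No rate, and no exponential decay, is needed.

\begin{corollary}\label{cor:loc}
Let $H$ be as in Theorem \ref{thm:rbm}, and suppose that
\begin{equation}\label{eq:loc}
\E\sum_{j:\,t_j\in[0,1]}\ \sum_{x,y\in\Lambda}|x-y|\,\psi_j(x)^2\psi_j(y)^2=o(L).
\end{equation}
Then every limit point of $\xi_N$ is a mixed Poisson process.
\end{corollary}

\begin{remarks}
\begin{enumerate}
\item The class of models defined by [G1] and [G2] is closed under direct sums and under randomization of $A$. Thus superpositions and mixtures cannot be excluded in Theorem \ref{thm:main}.
\item For translation invariant RBM one expects deterministic densities and a single nonempty component. We do not prove this, nor do we identify the laws $\mu_a$ for $a\ge1$. We also do not prove that $\xi_N$ converges. A limit point may be empty, as happens outside the spectrum.
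\end{enumerate}
\end{remarks}

\subsection{Outline of the proof}

We look at the spectrum from one of its eigenvalues, and move that eigenvalue by a rank-one perturbation. The diagonal entries are of little use for this purpose when $W$ grows, because their density is of order $W^{d/2}$. This is the loss in the weak Wegner and Minami estimates of \cite{hk}. The proof has four steps.

\begin{enumerate}
\item We add a spike $c\,ee^T$, where $e$ is a random unit vector in a random block, and $c$ is small but independent of $W$. The spectrum seen from an eigenvalue of the spiked matrix is close in total variation to that of $H$, uniformly in the block sizes.
\item In the limit $N\to\infty$, the eigenvalues that move with $c$ form a level set of a meromorphic Herglotz function. The other eigenvalues, and their eigenvectors, do not move.
\item A subharmonic function controls the relative entropy between the profiles of the moving eigenvectors. Hence the level set is exactly one class. This gives parts (1)--(3) of Theorem \ref{thm:main}.
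\item An integration by parts in $c$ shows that one class can be translated, with the others held fixed, without changing the law. This gives part (4).
\end{enumerate}

Several known ideas enter. Spectral averaging is used as in Simon and Wolff \cite{sw}, and stationary scaling limits of Herglotz functions were studied by Aizenman and Warzel \cite{aw}. The zero-one law resembles a theorem of Jak\v{s}i\'c and Last \cite{jl} on the equivalence of the spectral measures of two sites, with the roles of sites and energies exchanged. The second moment computation for a weakly spiked GOE matrix is taken from \cite{mrz,pwbm}. Lemma \ref{lem:crofton} is a weighted form of the Wegner estimate of \cite{apsss,psss}, and we prove it by the rotation argument that Kane \cite{kane} used for Gaussian surface areas.

\subsection{Contents}

Section \ref{sec:rank} introduces the spiked matrices and their limit. Section \ref{sec:classes} proves parts (1)--(3) of Theorem \ref{thm:main} and Corollary \ref{cor:loc}. Section \ref{sec:char} proves part (4) and Corollary \ref{cor:pair}. The estimates that are uniform in the block sizes are stated in Proposition \ref{prop:spike} and proved in section \ref{sec:gauss}, which does not use the limit theory.

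\section{Rank-one perturbations: The spectrum seen from an eigenvalue}\label{sec:rank}

We replace $H$ by $(H-E)/\lambda$, so that $E=0$ and $\lambda=1$. We fix a subsequence along which $\hxi_N\to\hxi$ in distribution, and pass to further subsequences without changing notation.

The relative entropy between the laws of $H+s/N$ and $H$ is at most $s^2\sum_bn_b^2/(4N^2)$. By [G2] and Pinsker's inequality, for every $s\in\R$,
\begin{equation}\label{eq:stat}
\|\mathrm{Law}(H+s/N)-\mathrm{Law}(H)\|_{TV}\to0 .
\end{equation}
In particular, $\hxi$ is stationary.

\subsection{Two ways to select an eigenvalue}

Fix a compact interval $I$. We first select an eigenvalue in $I$, and then a block according to its profile. This defines a finite measure
\begin{equation}\label{eq:Q}
\Q_N[F]:=\E\sum_{j:\,t_j\in I}\sum_b\pi_j(b)F(j,b,H).
\end{equation}

For the second selection, fix $0<\delta\le10^{-3}$ and a smooth probability density $p\le2/\delta$ supported in $[\delta,2\delta]$. Independently of $A$ and of the $V_b$, choose a block $B$ with $\P\{B=b\}=n_b/N$, and then a uniformly distributed unit vector $e$ supported on $B$. Note that $\E\{Nee^T\}$ is the identity. Put
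\[
H^c:=H+c\,ee^T ,
\]
and write $t^c_j$, $\psi^c_j$ and $\xi_N^c$ for the rescaled eigenvalues, the eigenvectors and the LES of $H^c$. Define
\begin{equation}\label{eq:tQ}
\tQ_N[F]:=\E\int p(c)\sum_{j:\,t_j^c\in I}N\ip{e}{\psi_j^c}^2F(j,B,H^c)\,dc .
\end{equation}
When needed, we also let $F$ depend on $c$ and $e$. Let
\[
g_N(z):=\ip{e}{(H-z/N)^{-1}e}=\sum_k\frac{N\ip{e}{\psi_k}^2}{t_k-z}.
\]
With finitely many exceptions, a real $t$ is a rescaled eigenvalue of $H^c$ for exactly one $c$, namely $c=-1/g_N(t)$, and it is then simple. Let $j(t)$ be its index. Since $dt_j^c/dc=N\ip{e}{\psi^c_j}^2$, a change of variables gives the spectral averaging formula
\begin{equation}\label{eq:specav}
\tQ_N[F]=\E\int_I\tilde p(g_N(t))\,F\big(j(t),B,H^{-1/g_N(t)}\big)\,dt,\qquad \tilde p(x):=p(-1/x).
\end{equation}
The function $\tilde p$ is smooth and has compact support.

For $0<s\le1$ and $\psi\in\R^N$, put
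\[
\omega_s(j,H):=1+\frac1s\#\{k\ne j:|t_k-t_j|<s\},\qquad y(\psi):=\frac{\sqrt{n_B}\,\ip{e}{\psi}}{\|P_B\psi\|},
\]
with $y(\psi):=1$ if $P_B\psi=0$.

\begin{proposition}\label{prop:spike}
The following hold uniformly in $N$ and in the block sizes.
\begin{enumerate}
\item For $c\in[\delta,2\delta]$, and conditionally on $B=b$, the law of $V_b+c\,ee^T$ has a density $L_c$ with respect to the law of $V_b$, and $\|L_c\|_4\le2$.
\item As measures on triples $(j,b,H)$, and for all $0<s\le1$,
\[
\int\omega_s\,d|\Q_N-\tQ_N|\le C_I\sqrt\delta ,
\]
where $C_I$ depends only on $I$.
\item Fix $\delta$. If $c\in[\delta,2\delta]$ and $\psi$ is a measurable function of $H^c$, then $\log|y(\psi)|$ is tight under $\P$. If $\psi$ is a measurable function of $(j,H^c)$, then $\log|y(\psi)|$ is tight under $\tQ_N$.
\end{enumerate}
\end{proposition}

\subsection{The limit of the rank-one family}

Write $g_N(i)=\gamma_N+i\beta_N$. Then $\beta_N>0$, and $\E\beta_N=\E\sum_k(1+t_k^2)^{-1}\le C$ by \eqref{eq:minami}. Put $\sigma_k:=N\ip{e}{\psi_k}^2/\beta_N$ and
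\[
\varphi_N(z):=\frac{g_N(z)-\gamma_N}{\beta_N}=\int\frac{1+tz}{t-z}\,m_N(dt),\qquad m_N:=\sum_k\frac{\sigma_k}{1+t_k^2}\,\delta_{t_k}.
\]
Here $m_N$ is a probability measure on the circle $\R\cup\{\infty\}$. By Skorokhod's theorem we may, along a subsequence, realize all the variables $(A,(V_b),B,e)$ on one probability space so that, almost surely,
\begin{equation}\label{eq:skor}
(\hxi_N,m_N,\gamma_N,\beta_N)\to(\hxi,m,\gamma,\beta),\qquad \gamma\in[-\infty,\infty],\quad\beta\in[0,\infty).
\end{equation}

The measure $m$ is carried by $\xi\cup\{\infty\}$. Hence $\varphi_N$ converges, locally uniformly on $\C\setminus\xi$, to the meromorphic function $\varphi$ given by the same integral with $m$ in place of $m_N$. The poles of $\varphi$ are the finite atoms of $m$. They are simple, and $\varphi'>0$ at all other real points. We put
\[
\cP:=\{\text{poles of }\varphi\}\subset\xi,\qquad Z:=\xi\setminus\cP,\qquad \Sigma_v:=\{t\in\R:\varphi(t)=v\},
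\]
and we write $\hZ$ for the restriction of $\hxi$ to $Z$. If $t_k$ tends to a point of $\xi$, then $\sigma_k$ converges, and its limit is $0$ exactly when that point is in $Z$.

Replacing $H$ by $H+s/N$ translates $m_N$, multiplies it by a fixed positive continuous function on the circle, and renormalizes it. So \eqref{eq:stat} shows that $\cP$ is a stationary point process, of finite intensity. By the ergodic theorem, one of the following holds almost surely:
\begin{equation}\label{eq:alt}
\begin{aligned}
&\text{$\cP$ is empty, $\varphi(z)=z$, and $\Sigma_v=\{v\}$; or}\\
&\text{$\cP$ has positive density, and every $\Sigma_v$ interlaces $\cP$.}
\end{aligned}
\end{equation}

In the next two lemmas we fix a realization for which \eqref{eq:skor} holds and $\xi$ is simple. Given a sequence $c_N$, we call $t\in\xi$ \emph{frozen} if the eigenvectors of $H$ and of $H^{c_N}$ whose rescaled eigenvalues tend to $t$ differ, up to sign, by $o(1)$ in norm. Their profiles then differ by $o(1)$ in $\ell^1$. So the overlaps among frozen points have the same limits for $H$ and for $H^{c_N}$.

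\begin{lemma}\label{lem:motion}
Let $c_N\ne0$ and $v_N:=-(c_N^{-1}+\gamma_N)/\beta_N$.
\begin{enumerate}
\item Suppose that $v_N\to v\in\R\setminus\varphi(Z)$. Then $\xi_N^{c_N}$ converges to the disjoint union $Z\cup\Sigma_v$, and the points of $Z$ are frozen. If $t^{c_N}_l\to t$, then
\[
c_N^2\beta_N\,N\ip{e}{\psi_l^{c_N}}^2\to\begin{cases}1/\varphi'(t),&t\in\Sigma_v,\\ 0,&t\in Z.\end{cases}
\]
\item Suppose that $|v_N|\to\infty$. Then $\xi_N^{c_N}\to\xi$, and all points of $\xi$ are frozen.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $c=c_N$. The ratio of the characteristic polynomials of $H^c$ and $H$ at $z/N$ is
\[
1+cg_N(z)=c\beta_N(\varphi_N(z)-v_N).
\]
In case (1), its winding number on a circle that avoids $\xi\cup\Sigma_v$ is eventually the number of enclosed points of $\Sigma_v$ minus the number of enclosed points of $\cP$. In case (2), its winding number on a circle that avoids $\xi$ is eventually zero. This gives the limits of the spectra.

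\noindent 2. Put $\nu_l:=c^2\beta_NN\ip{e}{\psi_l^c}^2$. The identity $\ip{e}{(H^c-z/N)^{-1}e}=g_N/(1+cg_N)$ becomes
\begin{equation}\label{eq:nu}
\sum_l\frac{\nu_l}{t_l^c-z}=c\beta_N+\frac1{v_N-\varphi_N(z)} .
\end{equation}
Integration over a small circle around $t$ gives the limit of $\nu_l$ in case (1). The imaginary part of \eqref{eq:nu} at $z=i$ is $\sum_l\nu_l/(1+(t_l^c)^2)=1/(1+v_N^2)$.

\noindent 3. The two eigenvalue equations give $(t_l^c-t_k)^2\ip{\psi_l^c}{\psi_k}^2=\nu_l\sigma_k$. Hence, if $t_k\to t\in\xi$ and $r>0$,
\[
\sum_{l:\,|t_l^c-t_k|>r}\ip{\psi_l^c}{\psi_k}^2\le C_{r,t}\,\frac{\sigma_k}{1+v_N^2}.
\]
The right side tends to zero if $t\in Z$ or if $|v_N|\to\infty$. For small $r$ and large $N$, exactly one index $l$ is missing from the sum, by step 1. So $t$ is frozen.
\end{proof}

We now show that the moving eigenvectors have comparable profiles. Choose the signs so that $\ip{e}{\psi_k}\ge0$, and put
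\begin{equation}\label{eq:w}
w_N(z):=\sum_k\frac{\sqrt{\sigma_k}}{t_k-z}\,\psi_k .
\end{equation}
For real $t$, this is an eigenvector of $H^{-1/g_N(t)}$ with rescaled eigenvalue $t$, and $\|w_N(t)\|^2=\varphi_N'(t)$. Let $\pi^t$ be the profile of $w_N(t)/\|w_N(t)\|$.

Put $\Delta_M(\pi,\pi'):=1-q(\pi,\pi';M)=\sum_b(\pi(b)-M\pi'(b))_+$, and let $D(\pi\|\pi'):=\sum_b\pi(b)\log(\pi(b)/\pi'(b))$ be the relative entropy. We have
\begin{align}
\Delta_{MM'}(\pi,\pi'')&\le\Delta_M(\pi,\pi')+M\Delta_{M'}(\pi',\pi''),\label{eq:triangle}\\
\Delta_M(\pi,\pi')&\le\frac{1+D(\pi\|\pi')}{\log M},\qquad M\ge2.\label{eq:entropy}
\end{align}
The first inequality is the subadditivity of $x\mapsto x_+$. For the second, bound $\pi\log(\pi/\pi')$ below by $\pi\log M$ where $\pi>M\pi'$, and by $-\pi'$ elsewhere.

\begin{lemma}\label{lem:contig}
Let $t,t'\in\R\setminus\xi$ satisfy $\varphi(t)=\varphi(t')$. There is an interval $J_0$ around $t$ on which, for large $N$, the equation $\varphi_N(\tau_N(u))=\varphi_N(u)$ has a smooth solution with $\tau_N(t)\to t'$, and
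\[
\lim_{M\to\infty}\limsup_{N\to\infty}\int_{J_0}\Delta_M(\pi^u,\pi^{\tau_N(u)})\,du=0 .
\]
\end{lemma}

\begin{proof}
1. Let $J\subset\R\setminus\xi$ be a union of two compact intervals containing $t$ and $t'$ in their interiors. Since $\varphi'>0$ on $J$, the solutions $\tau_N:J_0\to J$ exist on a small interval $J_0\subset J$, and they converge in $C^1$ to a function with positive derivative.

\noindent 2. For $u\in J$, consider
\[
U(z):=\sum_{b:\,\pi^u(b)>0}\pi^u(b)\log\frac{\|P_bw_N(z)\|^2}{\pi^u(b)} .
\]
Choose a bounded connected open set $\mathcal O\subset\C$ that contains $J$ and whose closure avoids $\xi$. For large $N$, the function $U$ is subharmonic on $\mathcal O$, because the logarithm of the norm of a holomorphic vector function is subharmonic. By Jensen's inequality,
\[
U(z)\le\log\|w_N(z)\|^2=\log\sum_k\frac{\sigma_k}{|t_k-z|^2}\le C\qquad\text{on }\mathcal O .
\]
For $u'\in J$ we have $U(u')=\log\varphi_N'(u')-D(\pi^u\|\pi^{u'})$. In particular $U(u)\ge-C$. Here the constants depend on the realization and on $J$, but not on $N$ or $u$.

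The subharmonic functions on $\mathcal O$ with $U\le C$ and $\sup_JU\ge-C$ are bounded in $L^1_{\rm loc}(\mathcal O)$; see \cite[Theorem 4.1.9]{hormander}. So their Riesz measures are locally uniformly bounded. The logarithmic kernel is locally integrable on the real line, uniformly in its pole, and the Riesz decomposition therefore gives $\int_J|U|\le C$. We conclude that, for large $N$,
\begin{equation}\label{eq:Dbound}
\sup_{u\in J}\int_JD(\pi^u\|\pi^{u'})\,du'\le C .
\end{equation}

\noindent 3. Apply \eqref{eq:triangle} to $\pi^u$, $\pi^{u'}$ and $\pi^{\tau_N(u)}$, average over $u'\in J$, and integrate over $u\in J_0$. By \eqref{eq:entropy}, \eqref{eq:Dbound} and the lower bound on $\tau_N'$,
\[
\int_{J_0}\Delta_{MM'}(\pi^u,\pi^{\tau_N(u)})\,du\le\frac{C}{\log M}+\frac{CM}{\log M'} .
\]
Since $\Delta_M$ decreases with $M$, it remains to let $M'\to\infty$ and then $M\to\infty$.
\end{proof}

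\section{Overlap classes: The zero-one law and level repulsion}\label{sec:classes}

We write $K(t)$ for the class of $t$, and $\hxi\setminus K$ for the restriction of $\hxi$ to the complement of $K$.

\begin{proposition}\label{prop:palm}
Part {\rm(1)} of Theorem \ref{thm:main} holds. Moreover, let $0<s\le1$, and let $F$ be a measurable function with
\[
|F(t,K,\hZ)|\le1+s^{-1}\#\{t'\in K:0<|t'-t|<s\}.
\]
Then
\begin{equation}\label{eq:palm}
\Big|\,\E\sum_{t\in\xi\cap I}F\big(t,K(t),\hxi\setminus K(t)\big)-\E\int_I\tilde p\big(\gamma+\beta\varphi(t)\big)F\big(t,\Sigma_{\varphi(t)},\hZ\big)\,dt\,\Big|\le C_I\sqrt\delta .
\end{equation}
\end{proposition}

\begin{proof}
1. To a triple $(j,b,H)$ we attach the array
\[
\mathsf t_k:=t_{j+k},\qquad \mathsf q_{kl}:=q_{j+k,j+l},\qquad \mathsf r_k:=\frac{\pi_{j+k}(b)}{\pi_j(b)},\qquad k,l\in\Z .
\]
Under $\tQ_N$ we also record $\mathsf r_k':=\ip{e}{\psi^c_{j+k}}^2/\ip{e}{\psi_j^c}^2$. For indices out of range we put $\mathsf t_k=\pm\infty$ and set the other entries to zero. If infinite values are allowed, the arrays lie in a compact metrizable space. We choose a subsequence along which the images of $\Q_N$ converge weakly to a measure $\Q$. Then, for the given $\delta$, we choose a further subsequence along which the images of $\tQ_N$ converge to a measure $\tQ$. Since $\omega_s$ is a lower semicontinuous function of the array, Proposition \ref{prop:spike}(2) gives, for the coordinates $(\mathsf t,\mathsf q,\mathsf r)$,
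\begin{equation}\label{eq:QQ}
\int\omega_s\,d|\Q-\tQ|\le C_I\sqrt\delta .
\end{equation}
We call a finite point $\mathsf t_k$ \emph{visible} if $\mathsf r_k>0$.

\noindent 2. The $(\mathsf t,\mathsf q)$-marginal of $\Q$ describes $\hxi$ with one marked point $\mathsf t_0\in\xi\cap I$, summed over all choices of this point. This follows from $\hxi_N\to\hxi$ and \eqref{eq:minami}. Under $\Q_N$, the conditional mean of $\min\{1,M\mathsf r_k\}$ given $(\mathsf t,\mathsf q)$ is $\mathsf q_{0k}(M)$. This identity passes to the limit. Letting $M\to\infty$, we obtain
\begin{equation}\label{eq:visible}
\Q\{\mathsf r_k>0\mid\mathsf t,\mathsf q\}=\mathsf q_{0k}(\infty).
\end{equation}

\noindent 3. Under $\tQ_N$ we have $\mathsf r_k'=\mathsf r_k\,y(\psi^c_{j+k})^2/y(\psi^c_j)^2$. By Proposition \ref{prop:spike}(3), the events $\{\mathsf r_k>0\}$ and $\{\mathsf r'_k>0\}$ therefore agree $\tQ$-almost everywhere.

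We now pass to the limit in \eqref{eq:specav}. For $t$ outside the countable set $\xi\cup\varphi^{-1}(\varphi(Z))$, Lemma \ref{lem:motion}(1) applies with $c_N=-1/g_N(t)$ and $v_N=\varphi_N(t)$. (Values of $N$ with $g_N(t)=0$ carry no weight.) By bounded convergence, the marked point, the set of visible points, and the other finite points with their mutual overlaps are jointly distributed under $\tQ$ according to
\begin{equation}\label{eq:tQlimit}
\E\int_I\tilde p\big(\gamma+\beta\varphi(t)\big)\,\delta_{(t,\,\Sigma_{\varphi(t)},\,\hZ)}\,dt .
\end{equation}

\noindent 4. Fix $k$ and a nonnegative $f\in C_c(\R)$. We claim that
\begin{equation}\label{eq:claim}
\lim_{M\to\infty}\limsup_{N\to\infty}\tQ_N\big[f(\mathsf t_k)\min\{1,\mathsf r_k'\}\,(1-\mathsf q_{0k}(M))\big]=0 .
\end{equation}
Use \eqref{eq:specav} and fix a realization. The integrand is bounded. For almost every $t$, either it tends to zero, or $\mathsf t_k$ tends to a point of $\Sigma_{\varphi(t)}\setminus\xi$. In the second case, $\mathsf t_k$ eventually equals $\tau_N(t)$ for one of the branches in Lemma \ref{lem:contig}. Countably many branches cover all such $t$, so finitely many cover all but a set of arbitrarily small measure. Thus Lemma \ref{lem:contig} proves the claim for the integral over $t$, and \eqref{eq:claim} follows by bounded convergence.

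The integrand in \eqref{eq:claim} is a continuous function of the array. Hence the event
\[
\{\mathsf t_k\text{ is finite},\ \mathsf r_k>0,\ \mathsf q_{0k}(\infty)<1\}
\]
is $\tQ$-null. By \eqref{eq:QQ}, its $\Q$-measure is at most $C_I\sqrt\delta$. Since $\Q$ does not depend on $\delta$, this event is $\Q$-null. By \eqref{eq:visible}, $\mathsf q_{0k}(\infty)\in\{0,1\}$ whenever $\mathsf t_k$ is finite. As $I$ is arbitrary, this is the zero-one law.

\noindent 5. The function $q(t,t';1)$ is symmetric, and $q(t,t';1)\le q(t,t';M)\le Mq(t,t';1)$. So $t\sim t'$ holds exactly when $q(t,t';1)>0$, and the relation is symmetric. It is clearly reflexive. It is transitive because \eqref{eq:triangle} passes to the limit. Finally, \eqref{eq:visible} shows that under $\Q$ the set of visible points is $K(\mathsf t_0)$. Now \eqref{eq:palm} follows from \eqref{eq:QQ} and \eqref{eq:tQlimit}.
\end{proof}

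\begin{proof}[Proof of Theorem \ref{thm:main}, parts (2) and (3)]
Let $F$ be the indicator of the event that $K$ is not a single point and does not have a positive density. By \eqref{eq:alt}, the second expectation in \eqref{eq:palm} vanishes. Letting $\delta\to0$ proves (2).

For (3), take $I=[0,1]$ and $F_s(t,K):=s^{-1}\#\{t'\in K:0<|t'-t|<s\}$. Consecutive points of $\Sigma_v$ are separated by a point of $\xi$. Therefore
\[
\int_0^1F_s(t,\Sigma_{\varphi(t)})\,dt\le\frac1s\int_0^1\xi([t-s,t+s])\,dt\le2\,\xi([-1,2]).
\]
The map $\varphi:\R\to\R\cup\{\infty\}$ is locally injective. By compactness, the left side is therefore zero for small $s$, in each realization. By dominated convergence, the second expectation in \eqref{eq:palm} tends to zero as $s\to0$. So the upper limit of the first is at most $C_I\sqrt\delta$, for every $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loc}]
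Take $I=[0,1]$. Choose $\ell\ge W$ with $\ell=o(L)$ such that the left side of \eqref{eq:loc} is $o(\ell)$. Let $\mathcal N(b)$ be the set of sites within distance $\ell$ of the box $b$. Add to the array in the proof of Proposition \ref{prop:palm} the coordinate $\mathsf m:=\sum_{x\notin\mathcal N(b)}\psi_j(x)^2$. Then \eqref{eq:QQ} remains true. By Markov's inequality, $\mathsf m=0$ almost everywhere for $\Q$.

Next consider $\tQ$. Suppose that $\cP$ is not empty, and let $t_k$ tend to a point of $\cP$. By \eqref{eq:w}, for $t\notin\xi$ the unit vector $w_N(t)/\|w_N(t)\|$ has a component along $\psi_k$ that stays away from zero. On the other hand, $B$ is independent of $H$, and each site belongs to $\mathcal N(B)$ with probability $O((\ell/L)^d)$. So the mass in $\mathcal N(B)$ of all eigenvectors of $H$ in a bounded window tends to zero in probability. It follows that, $\tQ$-almost everywhere, $\mathsf m>0$ whenever more than one point is visible.

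Letting $\delta\to0$ in \eqref{eq:QQ}, we find that every class meeting $[0,1]$ is a single point. By stationarity $\xi=\xi^0$. This is a mixed Poisson process by Theorem \ref{thm:main}(4), which is proved in the next section.
\end{proof}

\section{Characteristic functions of the limit points: Independence of the classes}\label{sec:char}

Let $G$ be a bounded measurable function of a decorated configuration. For real $f\in C_c^\infty(\R)$, we define the characteristic exponent
\begin{equation}\label{eq:Psi}
\Psi_G(f):=\E\sum_K\big(e^{iK(f)}-1\big)\,G(\hxi\setminus K),
\end{equation}
where the sum is over all classes, including the one-point classes.

\begin{proposition}\label{prop:shift}
For all $s\in\R$, we have $\Psi_G(f(\cdot+s))=\Psi_G(f)$.
\end{proposition}

\begin{proof}
1. We may differentiate in $s$ under the expectation, and absorb a factor $e^{i(\xi-K)(f)}$ into $G$. So it suffices to prove, for all $f$ and $G$, that
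\[
T:=\E\sum_{t\in\xi}f'(t)\,e^{i\xi(f)}\,G(\hxi\setminus K(t))=0 .
\]
Let $I$ contain the support of $f$, and put $\Phi(v):=\exp(iZ(f)+i\Sigma_v(f))$. Then $\Phi'(v)=i\Phi(v)\sum_{t\in\Sigma_v}f'(t)/\varphi'(t)$. We apply \eqref{eq:palm} and substitute $v=\varphi(t)$ on each component of $\R\setminus\cP$. This gives
\begin{equation}\label{eq:T}
T=-i\,\E\Big\{G(\hZ)\int_\R\tilde p(\gamma+\beta v)\,\Phi'(v)\,dv\Big\}+O(\sqrt\delta).
\end{equation}
Let $\mathcal E$ be the event that $\beta>0$ and $|\gamma|<\infty$. Off $\mathcal E$, the factor $\tilde p$ does not depend on $v$. The integral then vanishes, because $\Phi(v)\to e^{i\xi(f)}$ both as $v\to+\infty$ and as $v\to-\infty$. On $\mathcal E$ we substitute $v=v(c):=-(c^{-1}+\gamma)/\beta$ and integrate by parts. Put
\[
(Z^\circ,\xi^{(c)}):=\begin{cases}(Z,\ Z\cup\Sigma_{v(c)})&\text{on }\mathcal E,\\ (\xi,\ \xi)&\text{off }\mathcal E,\end{cases}
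\]
and let $\hZ^\circ$ be the restriction of $\hxi$ to $Z^\circ$. Since $\int p'=0$, equation \eqref{eq:T} becomes
\[
T=i\,\mathcal T(G)+O(\sqrt\delta),\qquad \mathcal T(G):=\int p'(c)\,\E\big\{G(\hZ^\circ)\,e^{i\xi^{(c)}(f)}\big\}\,dc .
\]
It remains to show that $\mathcal T(G)=0$ for every fixed $\delta$.

\noindent 2. The functional $\mathcal T$ is a finite complex measure. So we may assume that $G$ depends only on the restriction of $\hZ^\circ$ to a bounded interval $J$. By inclusion-exclusion, $G$ is then a sum, over the subsets $Y$ of $Z^\circ\cap J$, of functions of the decorated set $Y$ that are bounded by $2^{|Y|}\|G\|_\infty$. This sum converges in $L^1$, since $\E\,3^{\xi(J)}<\infty$. It is therefore enough to consider
\begin{equation}\label{eq:monomial}
G(\hZ^\circ)=\sum_{\substack{z_1,\dots,z_r\in Z^\circ\\ \text{distinct}}}h\big((z_i)_i,(q(z_i,z_l;\cdot))_{i,l}\big),\qquad r\ge0 .
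\end{equation}
As a functional of $h$, the quantity $\mathcal T(G)$ is a Radon measure. So we may take $h$ continuous with compact support.

\noindent 3. Almost surely, the following holds for almost every $c$. We have $\xi_N^c\to\xi^{(c)}$, and the points of $Z^\circ$ are frozen. The weight $N\ip{e}{\psi_l^c}^2$ tends to zero at the points of $Z^\circ$, and to a positive number at the other points of $\xi^{(c)}$. On $\mathcal E$, this is Lemma \ref{lem:motion}(1). Off $\mathcal E$, and for $c\ne-1/\gamma$, we have $|v_N|\to\infty$, so that Lemma \ref{lem:motion}(2) applies. In this case all the weights tend to zero, because
\[
\sum_l\frac{N\ip{e}{\psi_l^c}^2}{1+(t_l^c)^2}=\frac{\beta_N}{|1+cg_N(i)|^2}\to0 .
\]

We now express these facts without reference to $e$. Put
\[
u_k(b):=\frac N{n_b}\pi_k(b),\qquad \chi_k(b):=\big(1-u_k(b)/\varepsilon\big)_+ .
\]
For a tuple $\bk=(k_1,\dots,k_r)$ of distinct indices, let $\chi_\bk(b):=\prod_i\chi_{k_i}(b)$, and let $h_\bk$ be the value of $h$ at the corresponding eigenvalues and overlaps. Put $G_b(H):=\sum_\bk h_\bk\chi_\bk(b)$. In the rest of the proof, all limits are taken first as $N\to\infty$ and then as $\varepsilon\to0$.

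For the matrix $H^c$ we have $N\ip{e}{\psi_l^c}^2=u_l(B)\,y(\psi_l^c)^2$. By Proposition \ref{prop:spike}(3), the number $\chi_l(B)$ tends in probability to $1$ at the points of $Z^\circ$, and to $0$ at the other points. Hence $G_B(H^c)\to G(\hZ^\circ)$ in probability. The variables $G_B(H^c)$ are bounded in every $L^m$, $m<\infty$, by \eqref{eq:minami} and interlacing. So $\mathcal T(G)$ is the limit of
\begin{equation}\label{eq:finiteT}
\int p'(c)\,\E\big\{G_B(H^c)e^{i\xi_N^c(f)}\big\}\,dc=\E\Big\{e^{i\xi_N(f)}\sum_\bk h_\bk X_\bk\Big\},
\end{equation}
where
\[
X_\bk:=\sum_b\frac{n_b}N\,S_b\,\chi_\bk(b),\qquad S_b:=\int p'(c)L_c(V_b)\,dc .
\]
The equality in \eqref{eq:finiteT} is the change of measure in Proposition \ref{prop:spike}(1), which also gives $\|S_b\|_4\le2\|p'\|_1$.

\noindent 4. By the Cauchy--Schwarz inequality, it suffices to show that $\E\sum_\bk|h_\bk|X_\bk^2\to0$. Let $B'$ be a copy of $B$ that is independent of everything else. Then
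\begin{equation}\label{eq:square}
\E\sum_\bk|h_\bk|X_\bk^2=\E\{S_BS_{B'}\,\Theta_{BB'}(H)\},\qquad \Theta_{bb'}(H):=\sum_\bk|h_\bk|\chi_\bk(b)\chi_\bk(b').
\end{equation}
The event $B=B'$ contributes $O(\max_bn_b/N)$, by H\"older's inequality, and this tends to zero by [G2]. On the complementary event, we undo the change of measure in the block $B$. The contribution of this event is then
\begin{equation}\label{eq:offdiag}
\int p'(c)\,\E\big\{\mathbf 1_{B\ne B'}\,S_{B'}\,\Theta_{BB'}(H^c)\big\}\,dc .
\end{equation}
By step 3, the factor $\chi_\bk(B)$ selects, in the limit, exactly the tuples of points of $Z^\circ$. These points are frozen. If $\pi$ and $\pi^c$ are the profiles of a frozen point for $H$ and for $H^c$, then the average over $B'$ of the difference of the corresponding numbers $u(B')$, in absolute value, equals $\|\pi-\pi^c\|_1$. This tends to zero, and $\chi$ is Lipschitz for fixed $\varepsilon$. Hence $\Theta_{BB'}(H^c)-\Theta^\circ\to0$ in probability, where
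\[
\Theta^\circ:=\sum_\bk|h_\bk|\chi_\bk(B')
\]
is computed for $H$, and the sum is over the tuples of eigenvalues that tend to points of $Z^\circ$. The convergence also holds in $L^2$, by the moment bounds. The variable $\Theta^\circ$ does not depend on $c$. Since $\int p'=0$, the integral \eqref{eq:offdiag} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (4)]
1. For $G\ge0$, let $\mathcal M_G:=\E\sum_KG(\hxi\setminus K)\,\delta_K$. This is a measure on nonempty configurations, and it is finite on the set of those that meet a given bounded interval. It is therefore the L\'evy measure of an infinitely divisible point process, whose characteristic exponent is $\Psi_G$. The exponent determines the L\'evy measure; see \cite[Chapter 3]{kallenberg}. By Proposition \ref{prop:shift}, $\mathcal M_G$ is translation invariant. As $G$ is arbitrary, we obtain, for all measurable $F\ge0$ and all $s\in\R$,
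\begin{equation}\label{eq:mecke}
\E\sum_KF(K+s,\,\hxi\setminus K)=\E\sum_KF(K,\,\hxi\setminus K).
\end{equation}

\noindent 2. The densities of the classes have a finite sum, so the ordering in the theorem is well defined and each tie involves finitely many classes. Fix $a\ge1$ and a measurable function $F_0\ge0$ of the sequence $(\xi^0,\xi^1,\dots)$. Given $K$ and the other classes, order them as in the theorem. Let $F(K,\hxi\setminus K)$ be the average, over the random tie breaking, of $F_0$ times the indicator that $K$ receives the label $a$. Translation does not change the density of $K$, and hence does not affect the labels. So \eqref{eq:mecke} says that the law of $(\xi^0,\xi^1,\dots)$ is invariant under translation of $\xi^a$ alone.

This law is also invariant under simultaneous translation of all the components, because $\hxi$ is stationary. Consequently, for every $n$, the law of $(\xi^0,\dots,\xi^n)$ is invariant under independent translations of its $n+1$ components. We average over these translations. By the ergodic theorem,
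\[
\E\prod_{a=0}^nF_a(\xi^a)=\E\prod_{a=0}^n\int F_a\,d\mu_a
\]
for all bounded measurable $F_a$. Since $\mu_a$ is a translation invariant function of $\xi^a$, we may multiply each $F_a$ by a bounded function of $\mu_a$. This proves the conditional independence.

\noindent 3. Apply \eqref{eq:mecke} to one-point classes. It shows that the $k$-th factorial moment measure of $\xi^0$ is invariant under translation of its first variable. Being symmetric, it is a constant multiple of Lebesgue measure on $\R^k$. By the ergodic theorem and \eqref{eq:minami}, the constant is $\E\rho_0^k$, and it is at most $C^k$. These are the factorial moment measures of a mixed Poisson process with intensity distributed as $\rho_0$. They determine the law, because of the bound $C^k$. The ergodic components of a mixed Poisson process are homogeneous Poisson processes, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pair}]
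By Fatou's lemma, the density of $\xi$ is at least $\rho$. Both variables have mean $\E\,\xi([0,1])$, so they are equal. The $L^2$ ergodic theorem now gives $R^\infty_\xi=\E\rho^2$.

By Theorem \ref{thm:main}(4), the pairs in $\xi^a\times\xi^{a'}$ with $a\ne a'$ contribute $\E\{\rho_a\rho_{a'}\}\,ds$ to $R_\xi$, and the pairs in $\xi^0$ contribute $\E\{\rho_0^2\}\,ds$. The remaining pairs contribute $\sum_{a\ge1}R_{\xi^a}$, which gives mass $o(s)$ to $(-s,s)$ by Theorem \ref{thm:main}(3). This proves \eqref{eq:BR} and (1).

For (2), note that $\rho^2=\sum_{a\ge1}\rho_a^2$ exactly when $\rho_0=0$ and at most one other $\rho_a$ is positive. Almost surely, $\xi^0$ is empty when $\rho_0=0$ and infinite otherwise. For (3), formula \eqref{eq:BR} shows that $R^0_\xi=R^\infty_\xi$ exactly when $\xi=\xi^0$ almost surely, and then $\xi$ is mixed Poisson. Conversely, a mixed Poisson process has $R^0_\xi=R^\infty_\xi$.
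\end{proof}

\section{Gaussian estimates: Uniformity in the band width}\label{sec:gauss}

We now prove Proposition \ref{prop:spike}. Let $V$ be a GOE matrix of size $n$. It is an isotropic Gaussian vector, of variance $2/n$, for the Hilbert--Schmidt norm $\|\cdot\|_{HS}$. Its operator norm satisfies
\begin{equation}\label{eq:norm}
\P\{\|V\|>2+r\}\le2e^{-nr^2/4},\qquad r\ge0;
\end{equation}
see \cite[Theorem II.11]{ds}. We write $de$ for the uniform probability measure on the unit sphere of $\R^n$.

\subsection{A weakly spiked block}

For fixed $e$, the density of $V+c\,ee^T$ with respect to $V$ is
\[
\ell_c(V,e):=\exp\Big(\frac{nc}2\ip{e}{Ve}-\frac{nc^2}4\Big).
\]
Thus $L_c(V)=\int\ell_c(V,e)\,de$. A Gaussian integration gives
\[
\E\prod_i\ell_c(V,e_i)=\exp\Big(\frac{nc^2}2\sum_{i<l}\ip{e_i}{e_l}^2\Big).
\]
For independent uniform $e_1,e_2$, the even moments of $\sqrt n\ip{e_1}{e_2}$ are at most those of a standard Gaussian variable. We use this together with $\nabla L_c=\frac{nc}2\int ee^T\ell_c\,de$ and, for the fourth moment, H\"older's inequality over the six pairs. The result is
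\[
\E L_c^2\le(1-c^2)^{-1/2},\qquad \E L_c^4\le(1-6c^2)^{-1/2},\qquad \E\|\nabla L_c\|_{HS}^2\le\frac{nc^2}4(1-c^2)^{-3/2}.
\]
This proves Proposition \ref{prop:spike}(1). Since $\E L_c=1$, it also gives, for $0\le c\le2\delta$,
\begin{equation}\label{eq:L}
\E(L_c-1)^2\le c^2,\qquad \frac2n\,\E\|\nabla L_c\|_{HS}^2\le c^2 .
\end{equation}

Given that the spiked matrix equals $V$, the conditional law of $e$ is
\[
\varpi(de):=\ell_c(V,e)\,de/L_c(V).
\]
Put $\Gamma_c(V):=n\int ee^T\,d\varpi$.

\begin{lemma}\label{lem:posterior}
Suppose that $c\ge0$ and $c\|V\|\le1/8$. Let $\psi\in\R^n$ be a unit vector, and let $y:=\sqrt n\ip{e}{\psi}$. Then, for $0<\varepsilon\le1/2$,
\[
\|\Gamma_c(V)-1\|\le4c\|V\|,\qquad \int y^4\,d\varpi\le8,\qquad \varpi\{|y|<\varepsilon\}\le3\varepsilon .
\]
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, the vector field $\psi-\ip{e}{\psi}e$ on the sphere has divergence $-(n-1)\ip{e}{\psi}$. Integration by parts gives, for locally Lipschitz $h$,
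\[
\int\Big[\Big(1-\frac{y^2}n\Big)h'(y)-\Big(1-\frac1n\Big)yh(y)\Big]d\varpi=-c\int h(y)\big[\sqrt n\ip{e}{V\psi}-y\ip{e}{Ve}\big]d\varpi .
\]
We make three choices of $h$.

For $h(y)=y$, the left side is $1-\ip{\psi}{\Gamma_c\psi}$, and the right side is at most $2c\|V\|\|\Gamma_c\|$ in absolute value. Hence $\|\Gamma_c\|\le2$, and the first bound follows.

For $h(y)=y^3$, the left side is $\int[3y^2-(1+2/n)y^4]\,d\varpi$. Let $m_4$ be the supremum of $\int y^4d\varpi$ over unit vectors $\psi$. By H\"older's inequality, $m_4\le6+2c\|V\|m_4$, and so $m_4\le8$.

For $h(y)=\max\{-\varepsilon,\min\{y,\varepsilon\}\}$, we obtain $\frac34\varpi\{|y|<\varepsilon\}\le\sqrt2\,\varepsilon(1+2c\|V\|)$. This gives the last bound.
\end{proof}

\subsection{A weighted Wegner and Minami estimate}

The bounds \eqref{eq:L} hold under $\P$. We need them under $\Q_N$, which may concentrate on events of vanishing probability. The next lemma transfers them.

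Fix a block $b$, and put $V=V_b$ and $n=n_b$. Let $V'$ be an independent copy of $V$, and let $e$ be an independent uniform unit vector in the block. Put $Q:=1-ee^T$. The map $\Pi X:=X-QXQ$ is an orthogonal projection on the space of symmetric matrices. We rotate the row and column of $V$ that belong to $e$:
\[
V(\theta):=QVQ+\cos\theta\,\Pi V+\sin\theta\,\Pi V',\qquad 0\le\theta<2\pi .
\]
By isotropy, $(V(\theta),\partial_\theta V(\theta),e)$ has the law of $(V,\Pi V',e)$ for every $\theta$. For a measurable function $F\ge0$ of $V$, put $F^*:=\sup_\theta F(V(\theta))$.

\begin{lemma}\label{lem:crofton}
For $0<s\le1$,
\[
\E\Big\{F(V_b)\sum_{j:\,t_j\in I}\omega_s(j,H)\,\pi_j(b)\Big\}\le C_I\,\frac{n_b}N\,\|F^*\|_2 .
\]
\end{lemma}

\begin{proof}
1. Let $H(\theta)$ be the matrix $H$ with $V_b$ replaced by $V(\theta)$, and let $t_j(\theta)$ be its rescaled eigenvalues. The compression of $H(\theta)$ to $e^\perp\subset\R^N$ does not depend on $\theta$. Let $Y$ be its rescaled spectrum. By interlacing,
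\[
\omega_s(j,H(\theta))\le\omega(t_j(\theta)),\qquad \omega(t):=1+s^{-1}Y([t-s,t+s]).
\]
Moreover, $\int_I\omega\le|I|+2\xi_N(I+[-1,1])+2$. This is bounded in $L^2$ by \eqref{eq:minami}.

\noindent 2. For $t\notin\xi_N$, the function $\theta\mapsto\det(H(\theta)-t/N)$ is a nonzero trigonometric polynomial of degree at most two. It has at most four zeros. If also $t\notin Y$, then $t$ is never a multiple eigenvalue. The functions $t_j(\theta)$ are Lipschitz, so the area formula gives
\begin{equation}\label{eq:area}
\int_0^{2\pi}F(V(\theta))\sum_{j:\,t_j(\theta)\in I}\omega_s(j,H(\theta))\,|\partial_\theta t_j(\theta)|\,d\theta\le4F^*\int_I\omega(t)\,dt .
\end{equation}

\noindent 3. The expectation of the integrand on the left does not depend on $\theta$, so we take $\theta=0$. Put $\psi:=P_b\psi_j$. Conditionally on $A$, on all the blocks and on $e$, the derivative $\partial_\theta t_j=N\ip{\psi}{(\Pi V')\psi}$ is a centered Gaussian variable with variance
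\[
\frac{2N^2}n\|\Pi(\psi\psi^T)\|_{HS}^2=\frac{2N^2}n\big(\|\psi\|^4-\|Q\psi\|^4\big)\ge\frac{2N^2}n\|\psi\|^2\ip{e}{\psi}^2 .
\]
Also $\int|\ip{e}{\psi}|\,de\ge\|\psi\|/\sqrt{3n}$, by comparison of the second and fourth moments. Hence the average of $|\partial_\theta t_j|$ over $V'$ and $e$ is at least $C^{-1}N\pi_j(b)/n$. We take expectations in \eqref{eq:area} and apply the Cauchy--Schwarz inequality on the right.
\end{proof}

\subsection{Completion of the proof of Proposition \ref{prop:spike}}

In \eqref{eq:tQ}, we rename $V_B+c\,ee^T$ as $V_B$, at the cost of the density $\ell_c$. This gives
\begin{equation}\label{eq:planted}
\tQ_N[F]=\E\sum_{j:\,t_j\in I}\sum_b\int p(c)\,L_c(V_b)\int n_b\ip{e}{\psi_j}^2\,F\;\varpi(de)\,dc ,
\end{equation}
where $\varpi$ is the measure associated with $c$ and $V_b$.

\begin{proof}[Proof of part (2)]
By \eqref{eq:planted}, the measure $\tQ_N$ has the form \eqref{eq:Q} with $\pi_j(b)$ replaced by
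\[
\tilde\pi_j(b):=\int p(c)\,L_c(V_b)\,\ip{P_b\psi_j}{\Gamma_c(V_b)P_b\psi_j}\,dc .
\]
We must bound $\E\sum_{t_j\in I}\sum_b\omega_s(j,H)\,|\tilde\pi_j(b)-\pi_j(b)|$.

First suppose that $\|V_b\|\le\delta^{-1/2}$. Then $c\|V_b\|\le2\sqrt\delta\le1/8$, and Lemma \ref{lem:posterior} gives
\[
|\tilde\pi_j(b)-\pi_j(b)|\le\pi_j(b)\int p(c)\big(2|L_c(V_b)-1|+8\sqrt\delta\big)\,dc .
\]
For $F=|L_c-1|$ we have $F^*\le|L_c(V)-1|+\int_0^{2\pi}|\partial_\theta L_c(V(\theta))|\,d\theta$. Moreover,
\[
\E|\partial_\theta L_c(V(\theta))|^2=\frac2n\,\E\|\Pi\nabla L_c(V)\|_{HS}^2 .
\]
So \eqref{eq:L} gives $\|F^*\|_2\le(1+2\pi)c$. By Lemma \ref{lem:crofton}, summed over $b$, this case contributes at most $C_I\sqrt\delta$.

If $\|V_b\|>\delta^{-1/2}$, we use $|\tilde\pi_j-\pi_j|\le\pi_j+\tilde\pi_j$. For the term with $\pi_j$, we apply Lemma \ref{lem:crofton} to the indicator $F$ of this event. Since $\|V(\theta)\|\le3\|V\|+2\|V'\|$, the bound \eqref{eq:norm} and Chebyshev's inequality give $\|F^*\|_2\le C\sqrt\delta$. For the term with $\tilde\pi_j$, we return to the original variables and use \eqref{eq:specav} and interlacing. This term is at most
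\[
\frac2\delta\,\E\Big\{\mathbf 1_{\{\|V_B\|>\delta^{-1/2}-1\}}\int_I\big(1+s^{-1}\xi_N([t-s,t+s])\big)\,dt\Big\}\le\frac{C_I}\delta\,e^{-1/(C\delta)},
\]
by the Cauchy--Schwarz inequality, \eqref{eq:minami} and \eqref{eq:norm}. This is again at most $C_I\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of part (3)]
For $R\ge1$, call a matrix $V$ of size $n$ \emph{good} if $\|V\|\le\max\{6,R/n\}$. If $\|V\|\le6$, then Lemma \ref{lem:posterior} applies, since $c\le2\delta$. If $n\|V\|\le R$, then the density of $\varpi$ with respect to $de$ lies between $e^{-R}$ and $e^R$, and we may use the same lemma with $c=0$. So, for every good $V$ and every unit vector $\psi$,
\begin{equation}\label{eq:good}
\int y^2d\varpi\ge C_R^{-1},\qquad \int y^4d\varpi\le C_R,\qquad \varpi\{|y|<\varepsilon\}\le C_R\,\varepsilon\quad(0<\varepsilon\le1/2).
\end{equation}
Let $\epsilon(R)$ be the supremum over $n$ of $\P\{\|V\|>\max\{6,R/n\}-1\}$. By \eqref{eq:norm}, $\epsilon(R)\to0$ as $R\to\infty$. The event that $V_B+c\,ee^T$ is not good has probability at most $\epsilon(R)$. By \eqref{eq:specav}, its $\tQ_N$-measure is at most $2|I|\epsilon(R)/\delta$.

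Now condition on $c$, $B$, $A$ and all the blocks after the spike has been added. Under $\tQ_N$, condition also on $j$. This fixes the vector $\psi$. Under $\P$, the conditional law of $e$ is $\varpi$. Under $\tQ_N$, it is proportional to $y(\psi_j^c)^2\varpi$, by \eqref{eq:planted}. In both cases, if the spiked block is good, \eqref{eq:good} and the Cauchy--Schwarz inequality bound the conditional probability that $|y(\psi)|\notin[\varepsilon,1/\varepsilon]$ by $C_R'\sqrt\varepsilon$. Choosing first $R$ large and then $\varepsilon$ small proves the tightness.
\end{proof}

\begin{thebibliography}{99}

\bibitem{apsss} M.~Aizenman, R.~Peled, J.~Schenker, M.~Shamis, S.~Sodin: \emph{Matrix regularizing effects of Gaussian perturbations}, Commun.\ Contemp.\ Math.\ \textbf{19} (2017), 1750028.

\bibitem{aw} M.~Aizenman, S.~Warzel: \emph{On the ubiquity of the Cauchy distribution in spectral problems}, Probab.\ Theory Related Fields \textbf{163} (2015), 61--87.

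\bibitem{br} M.~V.~Berry, M.~Robnik: \emph{Semiclassical level spacings when regular and chaotic orbits coexist}, J.\ Phys.\ A \textbf{17} (1984), 2413--2421.

\bibitem{bh} B.~Brodie, P.~D.~Hislop: \emph{The density of states and local eigenvalue statistics for random band matrices of fixed width}; arXiv:2008.13167.

\bibitem{cmi} G.~Casati, L.~Molinari, F.~Izrailev: \emph{Scaling properties of band random matrices}, Phys.\ Rev.\ Lett.\ \textbf{64} (1990), 1851--1854.

\bibitem{ds} K.~R.~Davidson, S.~J.~Szarek: \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I, 317--366, North-Holland, 2001.

\bibitem{drogin} R.~Drogin: \emph{Localization of one-dimensional random band matrices}; arXiv:2508.05802.

\bibitem{dyyy3} S.~Dubova, F.~Yang, H.-T.~Yau, J.~Yin: \emph{Delocalization of non-mean-field random matrices in dimensions $d\ge3$}; arXiv:2507.20274.

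\bibitem{dyyy2} S.~Dubova, K.~Yang, H.-T.~Yau, J.~Yin: \emph{Delocalization of two-dimensional random band matrices}; arXiv:2503.07606.

\bibitem{er} L.~Erd\H{o}s, V.~Riabov: \emph{The zigzag strategy for random band matrices}; arXiv:2506.06441.

\bibitem{fz} J.~Fan, G.~Zou: \emph{Poisson statistics of one-dimensional random band matrices}; arXiv:2609.23389.

\bibitem{fm} Y.~V.~Fyodorov, A.~D.~Mirlin: \emph{Scaling properties of localization in random band matrices: a $\sigma$-model approach}, Phys.\ Rev.\ Lett.\ \textbf{67} (1991), 2405--2409.

\bibitem{gr} P.~Ghosal, G.~Remy: \emph{Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices}; arXiv:2611.15085.

\bibitem{hk} P.~D.~Hislop, M.~Krishna: \emph{On the local eigenvalue statistics for random band matrices in the localization regime}; arXiv:2107.01450.

\bibitem{hormander} L.~H\"ormander: \emph{The Analysis of Linear Partial Differential Operators I}, second edition, Springer, 1990.

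\bibitem{jl} V.~Jak\v{s}i\'c, Y.~Last: \emph{Spectral structure of Anderson type Hamiltonians}, Invent.\ Math.\ \textbf{141} (2000), 561--577.

\bibitem{kallenberg} O.~Kallenberg: \emph{Random Measures, Theory and Applications}, Springer, 2017.

\bibitem{kane} D.~M.~Kane: \emph{The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions}, Comput.\ Complexity \textbf{20} (2011), 389--412.

\bibitem{minami} N.~Minami: \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Commun.\ Math.\ Phys.\ \textbf{177} (1996), 709--725.

\bibitem{mrz} A.~Montanari, D.~Reichman, O.~Zeitouni: \emph{On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors}, IEEE Trans.\ Inform.\ Theory \textbf{63} (2017), 1572--1579.

\bibitem{psss} R.~Peled, J.~Schenker, M.~Shamis, S.~Sodin: \emph{On the Wegner orbital model}, Int.\ Math.\ Res.\ Not.\ IMRN \textbf{2019}, no.~4, 1030--1058; arXiv:1608.02922.

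\bibitem{pwbm} A.~Perry, A.~S.~Wein, A.~S.~Bandeira, A.~Moitra: \emph{Optimality and sub-optimality of PCA I: spiked random matrix models}, Ann.\ Statist.\ \textbf{46} (2018), 2416--2451.

\bibitem{rp} N.~Rosenzweig, C.~E.~Porter: \emph{``Repulsion of energy levels'' in complex atomic spectra}, Phys.\ Rev.\ \textbf{120} (1960), 1698--1714.

\bibitem{schenker} J.~Schenker: \emph{Eigenvector localization for random band matrices with power law band width}, Commun.\ Math.\ Phys.\ \textbf{290} (2009), 1065--1097.

\bibitem{ssss} B.~I.~Shklovskii, B.~Shapiro, B.~R.~Sears, P.~Lambrianides, H.~B.~Shore: \emph{Statistics of spectra of disordered systems near the metal-insulator transition}, Phys.\ Rev.\ B \textbf{47} (1993), 11487--11490.

\bibitem{sw} B.~Simon, T.~Wolff: \emph{Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians}, Comm.\ Pure Appl.\ Math.\ \textbf{39} (1986), 75--90.

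\bibitem{yy} H.-T.~Yau, J.~Yin: \emph{Delocalization of one-dimensional random band matrices}; arXiv:2501.01718.

\end{thebibliography}
\end{document}
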